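\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Distributed averaging in near-diameter time\\ by counting clock ticks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narayanan showed that non-convex pairwise updates can overcome one sparse cut. In his algorithm each node stores one number, and the coefficient used by an edge depends only on how often its own Poisson clock has ticked. We show that algorithms of this kind can average on every connected graph with $n$ vertices and diameter $D$ in time $D\log^{O(1)}n$. The coefficients are chosen with knowledge of the graph, and arithmetic is exact. For bounded degree the bound is optimal up to logarithmic factors. The main step is a time-homogeneous randomized algorithm for the path with an even number $n$ of vertices. It uses two bits of memory per edge and coefficients within $1/\log_2 n$ of the convex range, and it averages in time $n\log^{O(1)}n$, where ordinary gossip needs order $n^2$.
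\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n$ vertices and diameter $D$, whose edges carry independent Poisson clocks of rate $1$. Node $v$ holds a real number $x_v$. We write $X(t)$ for the vector of values at time $t$ and $x_{av}$ for their mean. When the edge $\{u,v\}$ ticks, it performs an \emph{update} with some \emph{gain} $\alpha\in\R$:
\begin{equation}\label{update}
x_u\leftarrow x_u+\alpha(x_v-x_u),\qquad x_v\leftarrow x_v-\alpha(x_v-x_u).
\end{equation}
The update is convex if $\alpha\in[0,1]$. The ``vanilla'' algorithm always uses $\alpha=1/2$; see \cite{boyd}.

Narayanan \cite{nar} considered a graph made of two connected parts $G_1,G_2$. He ran the vanilla algorithm inside the parts and let one cut edge use a large gain periodically in its tick count. His bound is $O(\log n\,(T_{van}(G_1)+T_{van}(G_2)))$, where $T_{van}$ is the vanilla averaging time. We ask how fast such algorithms can be when the parts are not well connected.

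The known ways to accelerate averaging use further resources. Second order diffusion \cite{muthu} uses synchronous rounds and past values. Lifted Markov chains \cite{lift} and consensus propagation on trees \cite{cp} reach times of order $D$, using rounds and several numbers per node. Rumor spreading in $O(D+\mathrm{polylog}\,n)$ rounds \cite{chkm} uses large messages and adaptive choices. Ko and Gao \cite{ko} factor the averaging matrix into pairwise updates, which must be performed in a prescribed order. For Poisson clocks, the closest result known to us is that of Even et al.\ \cite{even}. Their nodes store two numbers and share a real-time clock. On a tree with spectral gap $\mu$ their time constant is $O(\mu^{-1/2})$.

\begin{defn}
Let $\var X=\frac1n\sum_v(x_v-x_{av})^2$. Following \cite{nar}, the averaging time is
$$T_{av}=\sup_{X(0)}\ \inf\Big\{t:\ \p\big[\exists\, T>t,\ \var X(T)>e^{-2}\,\var X(0)\big]<1/e\Big\}.$$
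\end{defn}

\begin{defn}
A \emph{counting algorithm} is a family of real numbers $\alpha_e(k)$, fixed in advance and possibly depending on $G$. At its $k$th tick, edge $e$ performs (\ref{update}) with gain $\alpha_e(k)$.
\end{defn}

The algorithm of \cite{nar} is a counting algorithm. An edge in such an algorithm knows neither the time nor what any other edge has done.

\begin{theorem}\label{t:lower}
If $G$ has maximum degree $\Delta$, every algorithm made of updates (\ref{update}) has $T_{av}=\Omega(D/(\Delta\log n))$. On the path, $T_{av}=\Omega(n)$.
\end{theorem}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that every connected graph has a counting algorithm with gains of size $O(n)$ and $T_{av}=O(D\log^C n)$.
\end{theorem}

Theorem~\ref{t:lower} is a standard propagation bound. It shows that Theorem~\ref{t:main} is optimal up to logarithms on every graph of bounded degree. On the complete binary tree, the bound of \cite{nar} is at least of order $n$ and that of \cite{even} is of order $\sqrt n$, while ours is polylogarithmic. On the path, the bound of \cite{nar} is at least of order $n^2$. Ours matches \cite{even} up to logarithms, with no second register and no shared clock. On dense graphs the bound of \cite{nar} can be smaller than ours.

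The difficulty is that tick counts drift apart by about $\sqrt t$ in time $t$. They can therefore imitate only about $\sqrt t$ synchronous rounds, and $D$ rounds cost time $D^2$. We get past this with an algorithm that needs no rounds.

\begin{theorem}\label{t:path}
There are absolute constants $C,n_0$ such that for every even $n\ge n_0$, Algorithm $\B$ below on the $n$-vertex path has the following properties. Each edge has at most four states. At a tick it draws a fresh state from a fixed law, and its gain depends only on its old and new states. All gains lie in $[-1/\log_2n,\ 1+1/\log_2n]$. For all initial values, all initial states and all $t\ge1$,
$$\E\sup_{T\ge t}\var X(T)\le n^4\exp\Big(-\frac{t}{n\log^Cn}\Big)\var X(0).$$
\end{theorem}

With bounded gains, some memory is needed for this estimate. If each edge uses i.i.d.\ gains of size $O(1)$, then $\E X(t)$ evolves by a symmetric Laplacian with bounded weights. A linear test vector shows that this Laplacian has an eigenvalue at most $O(n^{-2})$ on $\one^\perp$. By Jensen's inequality, the expected variance can then stay above $e^{-O(t/n^2)}\var X(0)$.

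Algorithm $\B$ modulates every second edge so that the averaged dynamics is a wave equation. The waves are damped at every dyadic wavelength, which makes them stable under the noise of the clocks. Three ideas come from other fields: synthesizing impedances by modulation \cite{npath}, obtaining uniform damping from a range of relaxation times \cite{lak}, and perturbed test functions \cite{psv}.

We have not optimized $C$. We assume exact arithmetic, and in Theorem~\ref{t:main} the values may become very large before they converge.

\begin{notation}
Let $h=\lceil\log_2n\rceil$. We write $a\lesssim b$ if $a\le h^{O(1)}b$ with an absolute exponent. In the proofs of the upper bounds $n$ is sufficiently large. Norms are Euclidean unless marked otherwise.
\end{notation}

\subsection*{Algorithm $\B$}

Let $n=2N$, and let edge $e$ join vertices $e$ and $e+1$. \emph{Pair} $i$ consists of the vertices $2i-1,2i$, and its \emph{inner edge} is $2i-1$. \emph{Link} $f$ is the edge $2f$, which joins pairs $f$ and $f+1$.

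Divide the pairs into consecutive \emph{cells}, each with between $h^2$ and $2h^2$ pairs. The \emph{weight} of the $k$th cell is the largest power of two dividing $k$. In a cell of weight $\lambda$, put $L_i=h^4\lambda$ for all pairs. For each $R\in\{1,2,4,\dots\}$ with $R<\sqrt\lambda$, choose one \emph{special} pair in the middle third of the cell and give it $R_i=R$. No two special pairs are adjacent. The other pairs of the cell have $R_i=\sqrt\lambda$. Put
$$a_i=\frac{R_i}{\sqrt{L_i}}\le h^{-2},\qquad \theta_i=\frac{L_i}{R_i},\qquad g_f=\frac1{2(R_f+R_{f+1})},\qquad g_0=g_N=0 .$$
The following properties are immediate.
\begin{itemize}
\item[(P1)] $\sum_iL_i\lesssim n$.
\item[(P2)] If link $f$ touches a cell of weight $\lambda$, then $g_f\le 1/(2\sqrt\lambda)$.
\item[(P3)] In a cell with $L_i=L$, the values $\theta_i$ lie in $[\sqrt L,L]$ and include $L$. Successive values differ by a factor of at most $2$.
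\end{itemize}

The inner edge of pair $i$ has a state $s_i\in\{\pm1,\pm\sigma\}$, where $\sigma=1+1/h$. Let $\pi_i(\pm1)=(1\pm u)/4$ and $\pi_i(\pm\sigma)=(1\pm v)/4$, where $v=-4a_i/(\sigma-\sigma^{-1})$ and $u=2a_i-v/\sigma$. This is a probability law, and under it
\begin{equation}\label{moments}
\E\, s_i=-a_i,\qquad \E\, s_i^{-1}=a_i .
\end{equation}
The opposite signs in (\ref{moments}) are what non-convexity provides. Constants $c_e$ with $|c_e|\le1/(2h)$ will be chosen in Lemma~\ref{l:corr}. The algorithm is as follows.
\begin{itemize}
\item When link $f$ ticks, it uses the gain $2g_fc_{2f}$.
\item When the inner edge of pair $i$ ticks, it draws $s_i'$ from $\pi_i$ and uses the gain $\alpha$ given by
$$1-2\alpha=\Big(1+\frac{c_{2i-1}}{2\sqrt{L_i}}\Big)\frac{s_i'}{s_i}.$$
Its state then becomes $s_i'$.
\end{itemize}
Every gain satisfies $|1-2\alpha|\le1+2/h$, as Theorem~\ref{t:path} requires.

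\section{Limitations of pairwise updates}

We prove Theorem~\ref{t:lower}. Put $b=\lceil D/2\rceil-1$ and $k=\lfloor b/h\rfloor$. The balls of radius $b$ around the two ends of a diameter are disjoint, so one of them has at most $n/2$ vertices. Let $B_\rho$ be the ball of radius $\rho$ with the same center. Some $\rho\in\{0,k,\dots,(h-1)k\}$ satisfies $|B_{\rho+k}|\le2|B_\rho|$. Let $X(0)$ be the indicator of $B_{\rho+k}$, so that $x_{av}\le1/2$.

A vertex of $B_\rho$ keeps the value $1$ until the edges of some self-avoiding path of length $k+1$ ending there have ticked in order. At time $t=(k+1)/(16e\Delta)$, this has happened with probability at most $(\Delta t)^{k+1}/(k+1)!\le1/16$. So with probability at least $3/4$, three quarters of $B_\rho$ still hold the value $1$. In that case
$$\frac{\var X(t)}{\var X(0)}\ge\frac{\frac34|B_\rho|(1-x_{av})^2}{|B_{\rho+k}|(1-x_{av})}\ge\frac3{16}>e^{-2}.$$
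Hence $T_{av}\ge t$. On the path, center the balls at an end and take $\rho=k=\lfloor n/5\rfloor$. \done

\section{Using non-convex combinations on a path}

We prove Theorem~\ref{t:path}. We may assume $x_{av}=0$. Write
$$x_{2i-1}=m_i+s_ir_i,\qquad x_{2i}=m_i-s_ir_i .$$
Then $y=(m,r)$ lies in $H=\{\sum_i m_i=0\}$, and $2\|y\|^2\le n\,\var X\le4\|y\|^2$. Define the \emph{currents}
$$q_i=\frac{r_i}{2\sqrt{L_i}},\qquad j_f=g_f(m_f-m_{f+1}+a_fr_f+a_{f+1}r_{f+1}),\qquad j_0=j_N=0 .$$
The definition of $j_f$ is equivalent to
\begin{equation}\label{ohm}
m_f-m_{f+1}=2R_f(j_f-q_f)+2R_{f+1}(j_f-q_{f+1}).
\end{equation}
Define $J:H\to\R^{n-1}$ by $(Jy)_{2i-1}=q_i$ and $(Jy)_{2f}=j_f$. Let $W:\R^{n-1}\to H$ have the following columns. The column $W_{2i-1}$ is the unit vector of $r_i$. The column $W_{2f}$ is the unit vector of $m_{f+1}$ minus that of $m_f$. Both $J$ and $W$ are bijections of norm $O(1)$.

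A tick of edge $e$ replaces $y$ by $y+c_eB_e(s)y$, where
\begin{equation}\label{B}
B_{2i-1}y=q_iW_{2i-1},\qquad B_{2f}y=g_fd_f\big(W_{2f}+s_f^{-1}W_{2f-1}+s_{f+1}^{-1}W_{2f+1}\big).
\end{equation}
Here $d_f=x_{2f}-x_{2f+1}$, so that
\begin{equation}\label{gd}
g_fd_f=j_f-\sum_{i=f,f+1}2g_f\sqrt{L_i}\,(s_i+a_i)\,q_i .
\end{equation}
Let $\E_\pi$ denote the average over $s$ under $\prod_i\pi_i$. Set
$$c^{(1)}_{2f}=1,\qquad c^{(1)}_{2i-1}=2\sqrt{L_i}\,(1+a_i^2)(g_{i-1}+g_i)-2a_i,\qquad A=\sum_ec^{(1)}_e\,\E_\pi B_e .$$
By (P2), $|c_e^{(1)}|\lesssim1$. By (\ref{moments}), $\E_\pi g_fd_f=j_f$, and $\E_\pi g_fd_f/s_i=a_ij_f-(1+a_i^2)g_fr_i$ for $i=f,f+1$. Writing $Ay=(\dot m,\dot r)$, we obtain
\begin{equation}\label{A}
\dot m_i=j_{i-1}-j_i,\qquad \dot r_i=2a_i(w_i-q_i),\qquad\text{where } w_i=\tfrac12(j_{i-1}+j_i).
\end{equation}
In particular, for $f=i-1,i$,
\begin{equation}\label{grad}
|j_f-q_i|\le|\dot m_i|+|\dot r_i|/a_i .
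\end{equation}

\subsection{Analysis of the averaged dynamics}

In this subsection vectors may be complex.

\begin{lemma}\label{l:res}
For all $y\in H$ and all $\zeta$ with $\mathrm{Re}\,\zeta\ge0$,
$$(|\zeta|+1/n)\|y\|+\|Ay\|\lesssim\|(\zeta-A)y\|,\qquad \|Jy\|_\infty^2\lesssim\|y\|\,\|Ay\| .$$
\end{lemma}

\noindent\emph{Step 1.} For $\theta>0$ let $\Sigma_\theta=\sum_{\theta_i\ge\theta}|r_i|^2$. We claim that there is $K_0=h^{O(1)}$ such that, for all $\theta$,
\begin{equation}\label{static}
\|r\|^2\le K_0\big(\Sigma_\theta+\theta^2\|Ay\|^2\big).
\end{equation}
By (\ref{A}), $r_i=2\sqrt{L_i}\,w_i-\theta_i\dot r_i$. So it suffices to bound $\sum_{\theta_i<\theta}L_i|w_i|^2$. Call pair $i$ an \emph{anchor} if $\theta\le\theta_i<2\theta$. The same identity gives
$$\sum_{\text{anchors}}L_i|w_i|^2\le\Sigma_\theta+4\theta^2\|Ay\|^2 .$$
If $i,i'$ lie in an interval $I$ of pairs, then
\begin{equation}\label{interval}
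|w_i|^2\le2|w_{i'}|^2+2|I|\sum_{k\in I}|\dot m_k|^2 .
\end{equation}
If $N\in I$, the first term on the right can be omitted, because $j_N=0$.

Consider first a cell with $L\ge\theta$ that contains a pair with $\theta_i<\theta$. By (P3), it contains an anchor $i'$, and $L\le\theta^2$. By (\ref{interval}), its contribution is $\lesssim L|w_{i'}|^2+\theta^2\sum_{\text{cell}}|\dot m_k|^2$.

If there are cells with $L<\theta$, let $\lambda$ be the power of two with $\theta\le h^4\lambda<2\theta$. Group all cells into consecutive runs of $2\lambda$ cells. A run has $\lesssim\theta$ pairs. Each weight $\lambda'<\lambda$ occurs in it at most $\lambda/\lambda'$ times, so its pairs with $L_i<\theta$ have $\sum L_i\lesssim\theta$. A complete run contains a cell of weight $\lambda$, and hence an anchor $i'$ with $L_{i'}\ge\theta$. An incomplete run contains pair $N$. By (\ref{interval}), the pairs with $L_i<\theta$ in a run contribute $\lesssim L_{i'}|w_{i'}|^2+\theta^2\sum_{\text{run}}|\dot m_k|^2$, with no first term for an incomplete run. Summing over cells and runs proves (\ref{static}).

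\medskip\noindent\emph{Step 2.} Taking $\theta=2h^4n$ in (\ref{static}) gives $\|r\|\lesssim n\|Ay\|$. By (\ref{ohm}), (\ref{grad}) and (P1),
$$\sum_f|m_f-m_{f+1}|\le4\sum_i\sqrt{L_i}\,(|\dot m_i|+|\dot r_i|)\lesssim\sqrt n\,\|Ay\| .$$
Since $\sum m_i=0$, we conclude that
\begin{equation}\label{poincare}
\|y\|\lesssim n\|Ay\|.
\end{equation}

\noindent\emph{Step 3.} Summation by parts and (\ref{ohm}) give
\begin{equation}\label{energy}
\langle m,\dot m\rangle+\overline{\langle r,\dot r\rangle}=-\D,\qquad \D=2\sum_iR_i\big(|j_{i-1}-q_i|^2+|j_i-q_i|^2\big)\ge\sum_i\theta_i|\dot r_i|^2 .
\end{equation}
Thus $\mathrm{Re}\langle y,Ay\rangle\le0$, and so $(\mathrm{Re}\,\zeta)\|y\|\le\|(\zeta-A)y\|$. It therefore suffices to treat $\zeta=\ii\omega$ with $\omega$ real, and by (\ref{poincare}) we may assume $\omega\ne0$.

Let $\phi=(\ii\omega-A)y$. By (\ref{energy}),
$$\big|\D+\ii\omega(\|m\|^2-\|r\|^2)\big|\le\|y\|\|\phi\| .$$
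This gives both $\D\le\|y\|\|\phi\|$ and $\|y\|^2\le2\|r\|^2+\|y\|\|\phi\|/|\omega|$. Since $\ii\omega r-\dot r$ is a part of $\phi$, we also have $\Sigma_\theta\le2\omega^{-2}(\D/\theta+\|\phi\|^2)$.

Now apply (\ref{static}) with $\theta=1/(4\sqrt{K_0}|\omega|)$, using $\|Ay\|^2\le2\omega^2\|y\|^2+2\|\phi\|^2$. Combining these bounds,
$$\tfrac34\|y\|^2\lesssim\|y\|\|\phi\|/|\omega|+\|\phi\|^2/\omega^2 .$$
Hence $|\omega|\|y\|\lesssim\|\phi\|$, and then $\|Ay\|\lesssim\|\phi\|$. With (\ref{poincare}), this proves the first inequality.

\medskip\noindent\emph{Step 4.} As $j_0=0$, we have $\|j\|_\infty^2\le2\|j\|\|\dot m\|\lesssim\|y\|\|Ay\|$. For each $i$, either $|q_i|\le2|w_i|\le2\|j\|_\infty$, or $|q_i|\le2|w_i-q_i|=|\dot r_i|/a_i$. In the latter case $|q_i|^2\le|r_i||\dot r_i|/(2R_i)\le\|y\|\|Ay\|$. \done

\subsection{Choice of the constants}

Taking $c_e=\eps c_e^{(1)}$ would give the dynamics $\eps A$ to first order. The higher orders may resist a uniform current, which would destroy the long waves. We choose $c_e$ to cancel this resistance order by order.

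Every operator $Y$ on $H$ can be written uniquely as $W[Y]J$. We call the matrix $[Y]$ its \emph{table}. Tables multiply by the rule
\begin{equation}\label{mult}
[YY']=[Y]\,(JW)\,[Y'].
\end{equation}
A matrix depending on $s$ has \emph{range} $\rho$ if, for each $e$, row $e$ vanishes outside the columns within distance $\rho$ of $e$ and depends only on the states of edges within distance $\rho$ of $e$.

By (\ref{B}), (\ref{gd}) and (P2), the table $[B_e]$ has range $2$ and entries $\lesssim1$. It vanishes outside the rows and columns $e-1,e,e+1$. The matrix $JW$ has range $2$. By (P2), its entries in the rows belonging to a cell of weight $\lambda$ are at most $\lambda^{-1/2}$, and all its entries are at most $1$, in absolute value.

For an inner edge $e$, let $E_e$ average a function of $s$ over the state of $e$. For a link, let $E_e$ be the identity. Then $\Q=\sum_e(E_e-1)$ is the generator of $s$. The generator of $(s,y)$ sends the function $U(s)y$ to $(\Q U+\sum_ec_e(E_eU)B_e)y$.

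\begin{lemma}\label{l:corr}
There is $K=h^{O(1)}$ with the following property. For $0<\eps\le1/(8K^2)$ there are numbers $c_e$ and operators $\hat A$, $U(s)$, $\mathcal R(s)$ on $H$ such that
\begin{equation}\label{normal}
\Q U+\sum_ec_e(E_eU)B_e=\eps\hat AU+\mathcal R ,
\end{equation}
and the following hold, with implied factors independent of $\eps$.
\begin{itemize}
\item[(a)] $|c_e|\lesssim\eps$, and $[U-I]$ has range $4h$ and entries $\lesssim\eps$.
\item[(b)] $\|\mathcal Ry\|\lesssim n^{-3}\|Jy\|$.
\item[(c)] $\|(\hat A-A)y\|\lesssim\eps\|Ay\|$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} We take
$$c_e=\sum_{p=1}^h\eps^pc^{(p)}_e,\qquad U=I+\sum_{p=1}^h\eps^pU_p,\qquad \eps\hat A=\sum_{p=1}^h\eps^pA_p .$$
With all terms of index above $h$ set to zero, put
$$F_p=\sum_{l=1}^{p-1}\Big(\sum_ec^{(l)}_e(E_eU_{p-l})B_e-A_lU_{p-l}\Big).$$
For $p\le h$, the coefficients of $\eps^p$ in (\ref{normal}) agree if
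\begin{equation}\label{order}
\Q U_p=A_p-\sum_ec_e^{(p)}B_e-F_p .
\end{equation}
The remaining terms form $\mathcal R=\sum_{h<p\le2h}\eps^pF_p$.

Given $c^{(p)}$, let $A_p=\E_\pi(\sum_ec^{(p)}_eB_e+F_p)$, so that the right side of (\ref{order}) has mean zero. If a mean-zero function $\varphi$ depends on $b$ states, then $|e^{t\Q}\varphi|\le be^{-t}\sup|\varphi|$, since all $b$ states are redrawn by time $t$ except with probability $be^{-t}$. Thus $-\int_0^\infty e^{t\Q}\varphi\,dt$ is a preimage of $\varphi$ under $\Q$. It depends on the same states and is bounded by $b\sup|\varphi|$. We solve (\ref{order}) in this way, entry by entry in the table.

We have already defined $c^{(1)}$, and it gives $A_1=A$. For $p\ge2$ we choose $c^{(p)}$ so that \emph{every row of $[A_p]$ sums to zero}. This is possible for the following reason. The only nonzero even row of $[\E_\pi B_{2f}]$ is row $2f$, whose sum is $1$. The table $[B_{2i-1}]$ consists of a single diagonal entry $1$. So we first choose the $c^{(p)}_{2f}$ to cancel the even row sums, and then the $c^{(p)}_{2i-1}$ to cancel the odd ones. Each $c_e^{(p)}$ depends only on rows $e-1,e,e+1$ of $[F_p]$.

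By induction, $[U_p]$ and $[A_p]$ have range $4p-2$, and their entries and the $c_e^{(p)}$ are at most $K^{2p-1}$ in absolute value. Indeed, by (\ref{mult}) and the inductive hypothesis, $[F_p]$ has range $4p-2$ and entries at most $h^{O(1)}K^{2p-2}$, where the exponent does not depend on $K$ or $p\le2h$. Passing to $c^{(p)}$, $A_p$ and $U_p$ costs another such factor $h^{O(1)}$. So the induction closes if $K$ is a large enough power of $h$. This gives (a). Since $\sum_{p>h}(\eps K^2)^p\le8^{-h}\le n^{-3}$, it also gives (b).

For (c), let $p\ge2$, and consider a special pair in a cell of weight $\lambda$. It is at distance at least of order $h^2$ from the other cells. Every term of $[F_p]$ contains the factor $JW$. Hence the rows of $[F_p]$ within distance $10h$ of this pair have entries $\lesssim K^{2p-1}\lambda^{-1/2}$. The same then holds for the rows of $[A_p]$ within distance $5h$.

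As the row sums vanish, $([A_p]Jy)_e$ is a combination of the differences $j_f-q_i$ within distance $4h$ of $e$. We bound these by (\ref{grad}). For an ordinary pair, $1/a_i=h^2$. For a special pair, $1/a_i\le h^2\sqrt\lambda$, and the factor $\lambda^{-1/2}$ compensates. Therefore $\|A_py\|\lesssim K^{2p-1}\|Ay\|$. Multiplying by $\eps^{p-1}$ and summing over $p\ge2$ gives (c). \done

\subsection{Analysis of the noise}

We take $\eps$ to be a sufficiently large fixed power of $1/h$. None of the implied factors below depends on that power. Put $\gamma=\eps^2/n$ and $A'=\hat A+2\eps/n$.

By Lemma~\ref{l:corr}(c) and (\ref{poincare}), $\|(A'-A)y\|\lesssim\eps\|Ay\|$. This can be absorbed into the left side of Lemma~\ref{l:res}, so
$$(|\zeta|+1/n)\|y\|+\|Ay\|\lesssim\|(\zeta-A')y\|\qquad(\mathrm{Re}\,\zeta\ge0).$$
In particular, all eigenvalues of $A'$ have negative real part. Combine this estimate with $\|Jy\|_\infty^2\lesssim\|y\|\|Ay\|$, and with $\|Jy\|\lesssim\|y\|$. We find that each row of $J(\ii\omega-A')^{-1}$ has squared norm
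$$\lesssim\min\{(|\omega|+1/n)^{-1},\ \omega^{-2}\}.$$
The integral of this over $\omega$ is $O(\log n)$. Define $\psi_e(t)\in H$ by $\langle\psi_e(t),y\rangle=(Je^{\eps t\hat A}y)_e$. Plancherel's theorem gives
\begin{equation}\label{kernel}
\int_0^\infty e^{4\gamma t}\|\psi_e(t)\|^2dt\lesssim1/\eps .
\end{equation}

Let $z(t)=U(s(t))y(t)$. By (\ref{normal}), $dz=(\eps\hat Az+\mathcal Ry)\,dt+dM$ for a martingale $M$. Hence
\begin{equation}\label{duhamel}
(Jz(t))_e=\langle\psi_e(t),z(0)\rangle+\int_0^t\langle\psi_e(t-u),dM(u)\rangle+\int_0^t\langle\psi_e(t-u),\mathcal Ry(u)\rangle\,du .
\end{equation}
Fix a finite $T$, and let
$$\|\varphi\|_*^2=\E\int_0^Te^{2\gamma t}\varphi(t)^2dt,\qquad\Phi=\max_e\|(Jy)_e\|_* .$$
The jump matrices are bounded, so $\Phi$ is finite. We estimate the three terms of (\ref{duhamel}) in the norm $\|\cdot\|_*$.

The first is $\lesssim\eps^{-1/2}\|y(0)\|$, by (\ref{kernel}).

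For the second, a tick of edge $e'$ changes $z$ by $(U(s')-U(s))y+c_{e'}U(s')B_{e'}(s)y$, where $s'$ is the new vector of states. By Lemma~\ref{l:corr}(a), this jump is supported within distance $O(h)$ of $e'$. Its norm is $\lesssim\eps\sum|(Jy)_{e''}|$, summed over $e''$ within distance $O(h)$ of $e'$. Apply the martingale isometry and integrate in $t$. Each coordinate of $\psi_e$ is counted for $O(h)$ edges $e'$, so the squared norm of the second term is
$$\lesssim\eps^2\,\Phi^2\int_0^\infty e^{2\gamma t}\|\psi_e(t)\|^2dt\lesssim\eps\,\Phi^2 .$$

For the third, (\ref{kernel}) and Cauchy--Schwarz give $\int_0^\infty e^{\gamma t}\|\psi_e(t)\|\,dt\lesssim(\eps\gamma)^{-1/2}$. By Minkowski's inequality and Lemma~\ref{l:corr}(b), the third term is $\lesssim(\eps\gamma)^{-1/2}n^{-3}\sqrt n\,\Phi=\eps^{-3/2}n^{-2}\Phi$.

Finally, $\|(Jz-Jy)_e\|_*\lesssim\eps\Phi$ by Lemma~\ref{l:corr}(a). Altogether,
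$$\Phi\lesssim\eps^{-1/2}\|y(0)\|+\big(\eps^{1/2}+\eps^{-3/2}n^{-2}\big)\Phi .$$
By our choice of $\eps$ and for large $n$, the last term can be absorbed. So $\Phi\lesssim\eps^{-1/2}\|y(0)\|$, uniformly in $T$. By (\ref{poincare}) and (\ref{A}), $\|y\|\lesssim n\|Jy\|$. Therefore
$$\E\int_0^\infty e^{2\gamma t}\|y(t)\|^2dt\lesssim n^3\eps^{-1}\|y(0)\|^2 .$$
Each tick acts on $O(1)$ coordinates by a bounded matrix. So the total variation of $\|y\|^2$ accumulates at expected rate $O(\|y\|^2)$, and for $t\ge1$,
$$\E\sup_{T\ge t}\|y(T)\|^2\le O(1)\int_{t-1}^\infty\E\|y(u)\|^2du\le\tfrac12n^4e^{-2\gamma t}\|y(0)\|^2 .$$
This proves Theorem~\ref{t:path}. \done

\section{Using non-convex combinations on any graph}

We prove Theorem~\ref{t:main}, using only the edges of a rooted breadth-first spanning tree. Let $\Pi_S$ be the operator that replaces the values on a set $S$ by their mean. We first reduce $\Pi_V$ to paths and stars, and then schedule the reduction by tick counts.

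\subsection{Reduction to paths and stars}

\begin{lemma}\label{l:local}
Let $S$ be a connected set of at most five vertices. Every linear map $M$ on $\R^S$ that fixes $\one$ and preserves the sum is a product of $O(1)$ updates inside $S$, with gains of size $O(1+\|M\|)$.
\end{lemma}

\noindent\emph{Proof.} Gain $1$ swaps two values, so we may update any two vertices $u,v$ of $S$. Work on $\one^\perp$. An update multiplies $b=\delta_u-\delta_v$ by $1-2\alpha$ and fixes its orthogonal complement. By the singular value decomposition, it suffices to obtain every orthogonal map from $O(1)$ updates of bounded gain. Swaps have determinant $-1$, so it suffices to obtain rotations.

The updates with $\alpha<1/2$ form one-parameter groups with generators $bb^T$. Let $P$ be the orthogonal projection onto $b$, and let $Y=b'b'^T$ with $b'=\delta_u-\delta_w$ and $w\ne u,v$. Adding and subtracting $[P,Y]$ and $[P,[P,Y]]$ shows that the Lie algebra they generate contains $PY(I-P)$ and its transpose. In an orthonormal basis starting in the direction of $b$, it therefore contains all matrix units in the first row and column. So it is $\mathfrak{gl}(\one^\perp)$.

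An arcwise connected subgroup of a Lie group is a Lie subgroup \cite{yamabe}. Hence these updates generate $GL^+(\one^\perp)$. The products of at most $k$ updates with $1/k\le1-2\alpha\le k$ form compact sets that exhaust this group. By Baire's theorem one of them has interior points, so some later one contains the compact set of rotations. \done

\begin{lemma}\label{l:bus}
Attach to each vertex $v$ of a set $B$ a possibly empty set $S_v$, all these sets being disjoint from each other and from $B$. Let $\mu_v$ be the mean on $S_v$. Let $\mathcal T(c)$ be any operation that moves the amount $c|S_v|(x_v-\mu_v)$ from each $v$ into $S_v$. Put $c=|B|/(|B|+\sum_v|S_v|)$. Performing
$$\Pi_B,\quad\mathcal T(1),\quad\Pi_B,\quad\mathcal T(c),\quad\Pi_B$$
in this order makes all the $x_v$ and $\mu_v$ equal.
\end{lemma}

\noindent\emph{Proof.} After three steps, all $\mu_v$ have one value $\mu$ and all $x_v$ have one value $x$. The overall mean is $\mu+c(x-\mu)$. The fourth step gives this value to every $\mu_v$. By conservation of the sum, the fifth gives it to every $x_v$. \done

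A \emph{stage} consists of operations on disjoint vertex sets. Each operation is an update with gain of size $O(n)$, or $\Pi_S$ for a star $S$, or $\Pi_S$ for a path $S$ whose number of vertices is a power of two and at most $D+1$.

\begin{lemma}\label{l:stages}
$\Pi_V$ is a product of $O(\log n)$ stages.
\end{lemma}

\noindent\emph{Proof.} First, any path $P$ with at most $D+1$ vertices can be averaged in five stages. If $2^k<|P|<2^{k+1}$, let $P_1$ and $P_2$ be its first and last $2^k$ vertices. Apply $\Pi_{P_1}$ and then $\Pi_{P_2}$. The values are now constant on $P\setminus P_2$ and on $P_2$, of sizes $n_1$ and $n_2$ say. An update with gain $n_1n_2/(n_1+n_2)$ on the edge between these sets equalizes their means. (This is the cut update of \cite{nar}, with the gain adjusted.) Applying $\Pi_{P_2}$ and then $\Pi_{P_1}$ finishes.

We now use heavy paths \cite{st}. The whole tree is a \emph{piece}. If a piece $S$ is a star centered at its root, possibly with only one or two vertices, its \emph{spine} is $S$. Otherwise its spine is the path from its root to a leaf that always enters a largest subtree; this path has at least three vertices. The subtrees hanging from the spine are the \emph{subpieces} of $S$, and they are pieces in turn. Each has at most $|S|/2$ vertices, so there are $O(\log n)$ generations.

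The \emph{handle} of $S$ is a connected set of $\min(3,|S|)$ spine vertices containing the root. Call $S$ \emph{ready} if a designated non-root vertex of the handle holds the mean of the non-root vertices of $S$. Pieces with at most two vertices are always ready. The mean of a ready piece is a fixed convex combination of the values on its handle. We can add any amount to its non-root part and keep it ready, changing only the handle: the designated vertex receives its proportional share, and the third vertex receives the rest. Changing the root also keeps it ready.

Suppose that all subpieces of $S$ are ready. We \emph{level} $S$ as follows. If $S$ is a star centered at its root, apply $\Pi_S$. Otherwise perform three steps.
\begin{enumerate}
\item Let $v$ be a spine vertex with subpieces $S_1,\dots,S_k$. Apply Lemma~\ref{l:bus} to the star formed by $v$ and their roots. Attach to each root the rest of its subpiece, and attach nothing to $v$. The transfers act inside the handles and keep the subpieces ready. Afterwards each $S_j$ has mean $x_v$, and its root holds this value. Do this for all $v$ in parallel.
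\item Apply Lemma~\ref{l:bus} to the spine, with $S_v=S_1\cup\dots\cup S_k$. Add all transferred amounts to the root of $S_1$. The subpieces $S_2,\dots,S_k$ are untouched, so their common mean can be read at the root of $S_2$. Each transfer thus involves only $v$, the handle of $S_1$, and the root of $S_2$ if $k\ge2$.
\item Repeat step 1.
\end{enumerate}
Each transfer has norm $O(n)$ and satisfies the hypotheses of Lemma~\ref{l:local}. So levelling takes $O(1)$ stages. It changes only the spine of $S$ and the handles of its subpieces. Afterwards every spine value and every subpiece mean equals the mean of $S$, and $S$ and its subpieces are ready.

Level all pieces, one generation at a time, from the deepest generation up to the whole tree. Then level them again from the top down. On the way down, levelling $S$ does not touch the subpieces of its subpieces, so these are still ready when needed. Every spine ends with the value $x_{av}$. \done

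\subsection{Scheduling by tick counts}

Let $\ell$ be the least power of two with $\ell\ge\max(\sqrt D,n_0)$, and let $\xi=2^{-h^3}$. We use $Z=O(\sqrt D\,h^2)$ \emph{rounds}. For each edge, round $\nu=0,1,\dots$ consists of its ticks numbered in $(\nu P,(\nu+1)P]$. Here $P$ is a multiple of $4$ of order $\sqrt D\,h^{C_1}$, for a large constant $C_1$. Gains not specified below are zero.

Let $\mathcal G$ be the event that, for every tree edge and every $k\le(Z+1)P$, the $k$th tick occurs within $P/10$ of time $k$. Since $P/Z\ge h^2$, Chernoff's bound gives $\p[\mathcal G]\ge1-1/n$. Each stage receives $O(\sqrt D\,h)$ rounds, used as follows.

\medskip\noindent\emph{Single updates.} These are performed at the middle tick of a round. On $\mathcal G$, updates in different rounds occur in the correct order.

\medskip\noindent\emph{Stars.} The edges of a star use gain $1/2$ during the middle half of one round. On $\mathcal G$, all of them are active during a fixed time interval of length $P/5$. The Laplacian of a star has gap at least $1$, so the vanilla algorithm reduces the expected variance by a factor $e^{-P/10}$ over that interval. The other active ticks are contractions that commute with $\Pi_S$. Apply Markov's inequality to a basis of initial vectors. Outside an event of probability $\xi$, on $\mathcal G$ the resulting operator is within $\xi$ of $\Pi_S$.

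\medskip\noindent\emph{Short paths.} A path with $m=2^k$ vertices is averaged exactly by $O(mk)$ rounds of disjoint updates with gains $1$ and $1/2$. Label the values by $k$-bit strings. For each bit in turn, average the values whose labels differ only in that bit \cite{cyb}. The partners can be made adjacent beforehand, because odd-even transposition realizes any permutation in $m$ rounds \cite{knuth}. We use this schedule when $m\le\ell$.

\medskip\noindent\emph{Long paths.} If $m>\ell$, divide the path into blocks of $\ell$ vertices and proceed as follows.
\begin{enumerate}
\item Average each block exactly, as a short path.
\item In the next round, start Algorithm $\B$ in each block. Each edge starts at its middle tick.
\item With $\B$ running, apply the exact schedule for $m/\ell$ vertices to the blocks. An update with gain $\alpha$ is replaced by an update with gain $\alpha\ell$ on the edge joining the two blocks.
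\item In the next round, stop $\B$, each edge at its middle tick. Then average each block exactly again.
\end{enumerate}
This takes $O((\ell+m/\ell)h)=O(\sqrt D\,h)$ rounds. The edges start and stop at different times, but this does no harm. In step 2 the blocks are constant, so no update changes them. In step 4 only the block sums matter, and every update inside a block preserves them.

Let $\Pi$ be blockwise averaging, and let $\Gamma_\nu$ be the updates between blocks in the $\nu$th round of step 3. For each block and round, mark the time of its update with a neighboring block, or the nominal midpoint of the round if it has none. Let $\Psi_\nu$ be the blockwise evolution under $\B$ from the $\nu$th marked time to the next. On $\mathcal G$, the whole operation equals
$$\Pi\,\Gamma_{Z'}\Psi_{Z'-1}\cdots\Psi_1\Gamma_1\,\Pi\qquad\text{for some }Z'\le Z .$$

To estimate $\Psi_\nu$, draw in advance a state for every tick of every inner edge. This defines a copy of $\B$ that runs in each block from time zero. On $\mathcal G$, its evolution operators between marked times are the actual ones. The marked times depend only on the clocks of the joining edges, so they are independent of this copy. On $\mathcal G$ they are at least $P/2$ apart. Apply Theorem~\ref{t:path} conditionally on them, to a basis of initial vectors. If $C_1$ is large, then on $\mathcal G$ we have $\|\Psi_\nu-\Pi\|\le\xi$ outside an event of probability $\xi$.

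The operator $\Pi\Gamma_\nu\Pi$ performs the intended convex updates on the block means, so its norm is at most $1$. Also $\|\Gamma_\nu\|\le2\ell$. Expand each $\Psi_\nu$ as $\Pi+(\Psi_\nu-\Pi)$. The leading term is the exact average of the path. In the other terms, each error factor is adjacent to two of the $\Gamma_\nu$. So the total error is at most $(1+4\ell^2\xi)^{Z}-1\le n^{O(1)}\xi$.

\medskip\noindent\emph{Conclusion.} With probability at least $3/4$, the event $\mathcal G$ holds and all of the $n^{O(1)}$ approximations above succeed. There are $O(h)$ stages, each of norm $O(n)$. So the operator computed by the $Z$ rounds is then within $n^{O(h)}\xi\le1/n$ of $\Pi_V$.

This event does not depend on $X(0)$. By Fubini's theorem, we can fix all the states drawn in advance so that it still has probability at least $3/4$ over the clocks. Every gain is now a fixed function of the edge and its tick count, and has size $O(n)$.

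From the middle of the following round onward, let all tree edges use gain $1/2$. These updates never increase the variance, and they make $X(t)$ converge to $x_{av}\one$. Hence
$$T_{av}\le(Z+1)P=O(D\log^Cn),$$
which proves Theorem~\ref{t:main}. \done

\end{document}
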